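# Minimal Markov Models from Short Samples, without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal Markov model groups the $|A|^M$ states of a source of order $M$ into classes with a common transition law. We ask what can be learned about this model from one sample shorter than the number of states, with no assumption of mixing or stationarity. We prove that the transition counts of every such source, apart from visits that end a highly predictable stretch, behave like independent Poisson variables with random intensities. It follows that the laws and frequencies of the classes, and the loss of the best model with any given number of classes, can be estimated uniformly over all sources once $n\gg|A|^M/\ln M$. If blocks of $M$ letters have exponentially small conditional probabilities, then $n\gg|A|^M/M$ suffices and $n\le|A|^M/M^C$ does not. In that case the exact number of frequent, well separated classes can be found from $|A|^{(1-\eta)M}$ observations.

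## 1. Introduction

Consider a Markov source of order $M$ on a finite alphabet $A$. García and González-López (2010) proposed to describe it by the partition of $A^M$ in which two states share a class when they have the same transition law. These minimal Markov models include the variable length chains of Bühlmann and Wyner (1999), and a model with $K$ classes has only $K(|A|-1)$ parameters. For a fixed source, they proved that BIC finds the partition as the sample size $n$ grows. Jääskinen et al. (2014) and Majumder, Lahiri and Martin (2022) gave Bayesian and convex clustering procedures.

Parsimony matters most when the number of states $S=|A|^M$ exceeds $n$, but the existing theory relies on many visits to each state. Majumder, Martin and Lahiri (2026) let the order grow under ergodicity conditions. Skórski (2026) estimates all transitions of a binary source of bounded bias without reference to its mixing time, using more than $S$ observations. For block Markov chains, van Vuren, Cronk and Sanders (2024) count the clusters from a path much longer than the number of states.

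For independent observations on $S$ symbols, many quantities can be estimated from about $S/\ln S$ observations (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Levi, Ron and Rubinfeld (2013) give related tests for collections of distributions. Such methods need the counts to be Poisson to high precision. Their extensions to Markov chains assume bounds on the relaxation or mixing time (Han et al., 2018; Pananjady, Muthukumar and Thangaraj, 2024). Classical Poisson and exponential approximations for words also use mixing (Schbath, 1995; Galves and Schmitt, 1997). However, a source with two classes and positive transition probabilities can already have a mixing time exponential in $M$ (Skórski, 2026).

We show that mixing is not needed. Since the state consists of the last $M$ letters, a source that has just made many random choices cannot control which state it is in. We turn this into a Poisson law for the counts, with an explicit error, valid for every source. The nearest precedent we know is the theorem of Downarowicz and Lacroix (2011), which derives a one-sided bound on return times from positive entropy alone, for a fixed ergodic process.

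Section 2 states the Poisson law, its consequences for model selection, and a lower bound. Section 3 describes the estimators. Section 4 contains the conclusions and Section 5 the proofs.

## 2. Minimal Markov models and short samples

### 2.1. Notation

Let $q=|A|\ge2$, $\mathcal S=A^M$ and $S=q^M$. The alphabet is fixed, and limits are taken as $M\to\infty$. Let $\Delta$ be the simplex of probability vectors on $A$, with the Euclidean norm and vertices $e_a$. Entropy and relative entropy are written $H$ and $D$.

A *source* consists of laws $p_s\in\Delta$, $s\in\mathcal S$, and an arbitrary initial distribution. We observe $X_{1-M}^n$. The state at time $t$ is $s_t=X_{t-M}^{t-1}$, and $X_t$ has law $p_{s_t}$ given the past. The *classes* are the level sets of $s\mapsto p_s$. The $M$-step kernel $R$ of the state chain satisfies
$$R(s_{t-M},s_t)=\prod_{u=t-M}^{t-1}p_{s_u}(X_u),\qquad t>M.\tag{1}$$

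The count vector $N(s)\in\mathbb N^A$ has coordinates
$$N(s,a)=|\{1\le t\le n:\ s_t=s,\ X_t=a\}|.$$
For $v\in\mathbb N^A$ write $|v|=\sum_av_a$, $v!=\prod_av_a!$ and $p^v=\prod_ap(a)^{v_a}$. We call $v$ *pure* if it has at most one nonzero coordinate.

**Example 2.1.** Let the letters be independent and uniform, with $n\to\infty$ and $n=o(S)$. Two given times have the same state with probability $1/S$, so all but $o_P(n)$ visits are to states seen once. Grouping states by the letter that followed them gives a log-likelihood of $-o_P(n)$, while the true one-class model gives $-n\ln q+o_P(n)$. Hence BIC rejects the true partition.

**Example 2.2.** Suppose that the state were the time modulo $S$, instead of the last $M$ letters. For $n\le S$, a fair coin could not be distinguished from a source in which each state emits a fixed letter, drawn at random beforehand. So Theorem 2.3(a,b) below is false for general sources with $S$ states.

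### 2.2. A Poisson law for the counts

**Definition 2.1.** Let $\beta\in[1/S,1]$. A time $t$ is *$\beta$-diffuse* if $t>M$ and $R(s_{t-M},s_t)\le\beta$. Let $N^\beta(s)$ be the count vector restricted to these times. Put $\nu_t=0$ for $t\le M$, and
$$\nu_t(s)=R(s_{t-M},s)\,\mathbf 1\{R(s_{t-M},s)\le\beta\}\quad(t>M),\qquad \Lambda(s)=\sum_{t=1}^n\nu_t(s).$$

Let $Z_{s,\lambda}$ be a vector of independent Poisson variables with means $\lambda p_s(a)$, $a\in A$. For $f_s:\mathbb N^A\to\mathbb R$ write $\bar f_s(\lambda)=\mathbb Ef_s(Z_{s,\lambda})$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every source, every $n$, every $\beta\in[1/S,1]$, and all functions $f_s$ with $|f_s(v+e_a)-f_s(v)|\le1$ for all $s,v,a$,*
$$\mathbb E\Big|\sum_sf_s\big(N^\beta(s)\big)-\sum_s\bar f_s\big(\Lambda(s)\big)\Big|\le Cn\left[M\beta+\Big(\frac{\beta SM\ln S}{n}\Big)^{1/4}\right].$$

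The intensity $\Lambda$ is random and need not be near its mean, since the source may become trapped in a random region. It is also unknown. But a linear statistic whose Poisson bias is small at *every* intensity is unaffected by either fact.

**Definition 2.2.** Let $0<h<1$. A source belongs to $\mathcal M_h$ if, almost surely, every time $t>M$ is $S^{-h}$-diffuse.

By (1), $\mathcal M_h$ contains all sources whose transition probabilities are at most $q^{-h}$. On $\mathcal M_h$, the relative error in Theorem 2.1 is exponentially small in $M$ whenever $n\ge S^{1-\eta}$ with $\eta<h$.

### 2.3. The number of classes needed to represent a source

Without mixing, a sample says nothing about regions that it never enters. We therefore weight states by their frequency in the sample. The measure
$$\mu_n=\frac1n\sum_{t=1}^n\delta_{p_{s_t}}$$
has one atom for each visited class. The atom sits at the law of the class, and its mass is the frequency of the class.

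For $\phi:\Delta\to\mathbb R$ and $v\ne0$, put
$$W_\phi(v)=\frac{|v|}{n}\sum_{s:\,N(s)=v}\phi(p_s),\qquad\text{so that}\qquad\sum_{v\ne0}W_\phi(v)=\int\phi\,d\mu_n .$$
For the constant function $1$, the quantity $W_1(v)$ is observed.

**Theorem 2.2.** *Let $\phi$ be continuous, $\varepsilon>0$ and $0<h<1$. There is a constant $C$ such that, for $M\ge C$ and in each of the cases*

*(i) the source is arbitrary and $n\ge CS/\ln M$,*

*(ii) the source belongs to $\mathcal M_h$ and $n\ge CS/M$,*

*there are statistics $\widehat W_\phi(v)$, not depending on the source, with*
$$\mathbb E\sum_{v\ne0}\big|\widehat W_\phi(v)-W_\phi(v)\big|\le\varepsilon .$$

**Definition 2.3.** A *model with $K$ classes* is a map $\vartheta:\mathcal S\to\Delta$ with at most $K$ values. Its loss is
$$\ell(\vartheta)=\frac1n\sum_{t=1}^nD\big(p_{s_t}\,\|\,\vartheta(s_t)\big).$$
The model is *count-based* if $N(s)=N(s')$ implies $\vartheta(s)=\vartheta(s')$. Let $\mathcal E_K$ be the least loss of a model with $K$ classes, and $\mathcal E^c_K$ the least loss of a count-based one.

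Both minima use the true laws. For each $K$, the likelihood has a count-based maximizer, since each state can be assigned to the law under which its counts are most likely.

**Theorem 2.3.** *Let $\varepsilon>0$ and $0<h<1$. There is a constant $C$ such that, for $M\ge C$ and in each of the cases (i) and (ii), there are estimators with the following properties.*

*(a) $\mathbb E\,d_W(\hat\mu_n,\mu_n)\le\varepsilon$, where $d_W$ is the Wasserstein distance of order one.*

*(b) $\mathbb E\sup_K|\widehat{\mathcal E}_K-\mathcal E_K|\le\varepsilon$.*

*(c) $\hat\vartheta_K$ is a model with $K$ classes, and $\mathbb E\sup_K\big(\ell(\hat\vartheta_K)-\mathcal E^c_K\big)\le\varepsilon$.*

The least number of classes that represents the source with loss at most $d$ is $K(d)=\min\{K:\mathcal E_K\le d\}$. By (b), its plug-in estimate lies between $K(d+\sqrt\varepsilon)$ and $K(d-\sqrt\varepsilon)$ with probability at least $1-\sqrt\varepsilon$. This holds for every source, at sample sizes where almost all states are unvisited.

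Part (c) is a counterpart, for arbitrary Markov sources, of the oracle properties of the estimator of Good (1953) and its refinements (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016).

**Remark 2.1.** Suppose that the state chain has stationary law $\pi$ and mixing time $\tau$. Summing covariances gives
$$\mathbb E\Big|\int\phi\,d\mu_n-\sum_s\pi(s)\phi(p_s)\Big|=O\big(\|\phi\|_\infty\sqrt{\tau/n}\big).$$
The proofs of (a) and (b) use finitely many $\phi$. So these parts also hold with stationary weights, under the single extra condition $n\ge C\tau$.

### 2.4. The exact number of classes

The laws of the classes, without their frequencies, can be found from exponentially fewer observations. For $\Theta=(\theta_1,\dots,\theta_K)\in\Delta^K$ put $d(p,\Theta)=\min_i\|p-\theta_i\|$.

**Theorem 2.4.** *Fix $K\ge1$, $\varepsilon>0$, $0<h<1$ and $0<\eta<h/(8K-3)$. There is a set $\mathcal C_n\subset\Delta^K$, computed from the sample, for which the following hold with probability tending to one, uniformly over $\mathcal M_h$ and $n\ge S^{1-\eta}$.*

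*(a) Every $\Theta$ whose entries include all the laws $p_s$ belongs to $\mathcal C_n$.*

*(b) Every $\Theta\in\mathcal C_n$ satisfies $\mu_n\{p:d(p,\Theta)\ge\varepsilon\}<\varepsilon$.*

**Corollary 2.1.** *Suppose that the source has $K^*\le K$ classes, with laws at least $2\varepsilon$ apart. On the event of Theorem 2.4, if every class has frequency at least $\varepsilon$, then any member of $\mathcal C_n$ with the fewest distinct entries has exactly $K^*$ of them, one within $\varepsilon$ of each law.*

*Proof.* By (a) it has at most $K^*$ distinct entries. By (b) each law is at distance less than $\varepsilon$ from an entry, and no entry can serve two laws. ∎

### 2.5. A lower bound

Let $H_n=\int H\,d\mu_n$ be the entropy per letter along the sample. Theorem 2.2 estimates it. The next theorem shows that the saving over $S$ cannot exceed a power of $M$.

**Theorem 2.5.** *For every $0<h<1$ there are $C,\varepsilon>0$ with the following property. If $M\ge C$ and $M^2\le n\le S/M^C$, then every estimator $\widehat H$ has $\mathbb E|\widehat H-H_n|\ge\varepsilon$ for some source in $\mathcal M_h$.*

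We have $\mathcal E_1=H(\int p\,d\mu_n)-H_n$, and the letter frequencies estimate $\int p\,d\mu_n$ with mean error at most $n^{-1/2}$. So parts (a) and (b) of Theorem 2.3 both fail in this range, for small $\varepsilon$. On $\mathcal M_h$, the sample size they require is therefore $|A|^M/M^{\Theta(1)}$.

## 3. Estimation algorithms

Write $(x)_i=x(x-1)\cdots(x-i+1)$. For $\gamma,w\in\mathbb N^A$ put
$$U_\gamma(w)=\frac{\prod_a(w_a)_{\gamma_a}}{(|w|)_{|\gamma|}}\quad\text{if }|w|\ge|\gamma|,\qquad U_\gamma(w)=0\quad\text{otherwise.}$$
Then $0\le U_\gamma\le1$. Given its sum, $Z_{s,\lambda}$ is multinomial, so
$$\mathbb E\big[U_\gamma(Z_{s,\lambda})\,\big|\,|Z_{s,\lambda}|=i\big]=p_s^\gamma,\qquad i\ge|\gamma|.\tag{2}$$

**Algorithm 3.1** (estimating $W_\phi$). The input is a homogeneous polynomial $\phi=\sum_{|\alpha|=k}c_\alpha p^\alpha$ with $k\ge1$, an integer $J$ and a number $T>0$. Let $\chi$ be the entire function $\chi(\lambda)=\sin^2(\sqrt{T\lambda})/(T\lambda)$, and define $g_j$ by
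$$\sum_{i\ge0}g_j(i)\frac{\lambda^i}{i!}=\lambda^j\big(1-\chi(\lambda)\big)^k.\tag{3}$$

1. For $|v|>J$, put $\widehat W_\phi(v)=\phi(v/|v|)\,W_1(v)$.
2. For $1\le|v|\le J$ and each $\alpha$ such that $v+\alpha$ is not pure, put
$$\widehat W_\alpha(v)=\frac{|v|}{n\,v!}\sum_sg_{|v|}\big(|N(s)|\big)\,U_{v+\alpha}\big(N(s)\big).$$
3. For each such $v$, at most one $\alpha$ remains. Define its $\widehat W_\alpha(v)$ by $\sum_\alpha\frac{k!}{\alpha!}\widehat W_\alpha(v)=W_1(v)$.
4. For $1\le|v|\le J$, put $\widehat W_\phi(v)=\sum_\alpha c_\alpha\widehat W_\alpha(v)$.

A continuous $\phi$ is first approximated by a polynomial. The values of $J$ and $T$ are given in Section 5.2.

**Algorithm 3.2** (selecting a partition). Fix a finite set $\Theta_0$ in the interior of $\Delta$ such that each $\theta\in\Delta$ has a $\theta'\in\Theta_0$ with $\theta\le e^{\varepsilon/2}\theta'$ coordinatewise. Such a set exists by compactness.

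1. For $\theta\in\Theta_0$, compute $c(v,\theta)=\widehat W_{D(\cdot\|\theta)}(v)$.
2. Choose a nonempty $\Theta\subset\Theta_0$ with $|\Theta|\le K$ that minimizes $\sum_v\min_{\theta\in\Theta}c(v,\theta)$.
3. For visited $s$, let $\hat\vartheta_K(s)$ be the first minimizer of $c(N(s),\cdot)$ in $\Theta$. Give all unvisited states one fixed law from $\Theta$.

**Algorithm 3.3** (the set $\mathcal C_n$). Put $r=2K$ and $L=\ln(nS)$. Choose $b$ with $\eta(r-1)<b<(h-\eta)/4$, which the condition on $\eta$ allows. Expand
$$G_\Theta(p)=\prod_{i=1}^K\Big\|p-\theta_i\sum_ap(a)\Big\|^2=\sum_{|\gamma|=r}c_\gamma(\Theta)\,p^\gamma .$$
Keep $\Theta$ in $\mathcal C_n$ if it passes both tests:

1. $d\big(N(s)/|N(s)|,\Theta\big)\le\sqrt{2qL/|N(s)|}$ for every visited $s$.
2. $V_\Theta:=\sum_\gamma c_\gamma(\Theta)\sum_sU_\gamma(N(s))\le nS^{-b}$.

The use of a nonnegative polynomial vanishing on the support of a mixture is classical; see Lindsay (1989).

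## 4. Conclusions

The laws and frequencies of the classes of a Markov source, and the number of classes needed to represent it to a given accuracy, can be learned before more than a vanishing fraction of its states have been seen. This requires no assumption beyond the bound $M$ on its order. Theorem 2.1 is not tied to these questions, and applies to any statistic that is a sum over states of functions of their counts with controlled increments.

We have not determined the exact power of $M$ between Theorems 2.2(ii) and 2.5. For arbitrary sources, we do not know whether the saving $\ln M$ can be raised to a power of $M$. We do not claim that the exponent in Theorem 2.4 is optimal, and we have not optimized constants.

## 5. Proofs

### 5.1. Proof of Theorem 2.1

Poisson approximation through a compensator is classical when the final value of the compensator is nearly deterministic (Brown, 1983). Here it is not. We show instead that it is close to one of a small number of deterministic functions, using Maurey's sampling argument (Pisier, 1981), and treat all of these at once. A similar principle underlies the description of low-complexity Gibbs measures as mixtures of product measures (Austin, 2019).

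Put $x=\beta SM\ln S/n$. Both sums in the theorem are within $n$ of $\sum_sf_s(0)$, so we may assume $x\le1$. Let $k=\lceil n\sqrt x/(M\ln S)\rceil$. Since $\beta S\ge1$,
$$\frac{\beta S}{k}\le\sqrt x,\qquad\frac{kM\ln S}{n}\le2\sqrt x.\tag{4}$$

**Step 1: a small family of intensities.** Each $\nu_t$ belongs to a deterministic family of at most $S+1$ functions: the truncated rows of $R$, and zero. Let $\mathcal G$ consist of all sums of $k$ members of this family, multiplied by $n/k$. Then $|\mathcal G|\le(S+1)^k$.

Fix a trajectory. Draw $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,n\}$, and put $\Gamma=\frac nk\sum_i\nu_{t_i}$. Then $\Gamma(s)$ has mean $\Lambda(s)$ and variance at most $n\beta\Lambda(s)/k$. As $\sum_s\Lambda(s)\le n$, the Cauchy–Schwarz inequality bounds the mean of $\|\Gamma-\Lambda\|_1$ by $n\sqrt{\beta S/k}$. Hence, for every trajectory,
$$\min_{\Gamma\in\mathcal G}\|\Gamma-\Lambda\|_1\le nx^{1/4}.\tag{5}$$

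**Step 2: interpolation for a fixed $\Gamma\in\mathcal G$.** For real $\lambda$, with positive part $\lambda^+$, put
$$F_s(v,\lambda)=\mathbb Ef_s(v+Z_{s,\lambda^+}),\qquad\nabla_aF_s(v,\lambda)=F_s(v+e_a,\lambda)-F_s(v,\lambda).$$
Then $|\nabla_aF_s|\le1$ and, for $\lambda\ne0$,
$$\partial_\lambda F_s=\mathbf 1\{\lambda>0\}\sum_ap_s(a)\nabla_aF_s .$$
So $F_s$ is $1$-Lipschitz in $\lambda$, and $\nabla_aF_s$ is $2$-Lipschitz in $\lambda$.

Let $I_t$ indicate that $t$ is $\beta$-diffuse, and let $N_t(s)$ be the vector of diffuse counts up to time $t$. Define
$$\lambda_t(s)=\Gamma(s)-\sum_{u\le t}\nu_u(s),\qquad\Phi_t=\sum_sF_s\big(N_t(s),\lambda_t(s)\big),\qquad d_t(s,a)=\nabla_aF_s\big(N_t(s),\lambda_t(s)\big).$$
The Lipschitz bound gives
$$\Big|\Phi_0-\sum_s\bar f_s(\Lambda(s))\Big|\le\|\Gamma-\Lambda\|_1,\qquad\Big|\Phi_n-\sum_sf_s(N^\beta(s))\Big|\le\|\Gamma-\Lambda\|_1.\tag{6}$$
The process $\Phi_t$ is constant up to time $M$. For $t>M$, adding the visit first and then lowering the intensities gives
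$$\Phi_t-\Phi_{t-1}=I_t\,d_{t-1}(s_t,X_t)-\sum_{s,a}p_s(a)\int_{\lambda_t(s)}^{\lambda_{t-1}(s)}\mathbf 1\{\lambda>0\}\,\nabla_aF_s(N_t(s),\lambda)\,d\lambda.\tag{7}$$

Put $t'=t-M-1$. We compare (7) with
$$\xi^\Gamma_t=I_t\,d_{t'}(s_t,X_t)-\sum_{s,a}\nu_t(s)p_s(a)\,d_{t'}(s,a).$$
There are three errors.

- The first terms differ by at most $2M\beta+2B_t$, where $B_t=I_t\mathbf 1\{s_t\in\{s_{t-M},\dots,s_{t-1}\}\}$.
- Removing the indicator $\mathbf 1\{\lambda>0\}$ costs at most $\sum_s(\Lambda(s)-\Gamma(s))^+$ in total over all $t$.
- Replacing $\nabla_aF_s(N_t(s),\lambda)$ by $d_{t'}(s,a)$ costs at most $2(M+1)\beta\,\nu_t(s)$ for a state not visited during $(t',t]$. It costs at most $2\beta$ for each of the at most $M+1$ other states.

Adding these errors and using (6),
$$\Big|\sum_sf_s(N^\beta(s))-\sum_s\bar f_s(\Lambda(s))\Big|\le3\|\Gamma-\Lambda\|_1+10nM\beta+2\sum_tB_t+\Big|\sum_t\xi^\Gamma_t\Big|.\tag{8}$$
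This holds for every trajectory and every $\Gamma\in\mathcal G$.

**Step 3: expectations.** Let $\mathcal F_t=\sigma(X_u:u\le t)$. The objects $s_{t-M}$, $\nu_t$ and $d_{t'}$ are $\mathcal F_{t'}$-measurable, and
$$\mathbb P(I_t=1,\ s_t=s,\ X_t=a\mid\mathcal F_{t'})=\nu_t(s)p_s(a).$$
For $1\le i\le M$, the equation $s_t=s_{t-i}$ forces $s_t$ to be the periodic continuation of the last $i$ letters of $s_{t-M}$. Hence $\mathbb EB_t\le M\beta$.

Also $\xi^\Gamma_t$ is $\mathcal F_t$-measurable, $|\xi_t^\Gamma|\le2$ and $\mathbb E[\xi^\Gamma_t\mid\mathcal F_{t'}]=0$. Along each residue class modulo $M+1$, these variables are therefore martingale differences. For a class with $n_i$ terms, the Azuma–Hoeffding bound on the moment generating function bounds the expected maximum over $\Gamma$ of the absolute sum by $2\sqrt{2n_i\ln(2|\mathcal G|)}$. Summing over classes and using (4),
$$\mathbb E\max_{\Gamma\in\mathcal G}\Big|\sum_t\xi^\Gamma_t\Big|\le2\sqrt{2n(M+1)\ln(2|\mathcal G|)}\le Cnx^{1/4}.$$
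Apply (8) with the minimizer in (5) and take expectations. ∎

### 5.2. Proof of Theorem 2.2

We have $\sum_v|W_\phi(v)-W_{\tilde\phi}(v)|\le\|\phi-\tilde\phi\|_\infty$, so by the Weierstrass theorem we may assume that $\phi$ is a polynomial. Since $\sum_ap(a)=1$, we may take it homogeneous of degree $k\ge1$. We use Algorithm 3.1 with
$$\rho=M^{-1/3}\ \text{in case (i)},\qquad\rho=S^{-h/5}\ \text{in case (ii)},\qquad T=\frac{\ln(1/\rho)}{8k^2}.$$
In both cases $n\ge S/M$.

**Step 1: large counts.** Martingale increments are orthogonal, so
$$\mathbb E\sum_s\big\|N(s)-|N(s)|p_s\big\|^2=\sum_t\mathbb E\|e_{X_t}-p_{s_t}\|^2\le n.$$
At most $n/J$ states have $|N(s)|>J$. By the Cauchy–Schwarz inequality, the vectors with $|v|>J$ contribute at most $\mathrm{Lip}(\phi)/\sqrt J$ to the expected error. Fix $J$ so that this is at most $\varepsilon/2$.

Finitely many pairs $(v,\alpha)$ remain. The identity in step 3 of the algorithm holds for the true values, so it suffices to treat pairs for which $\gamma=v+\alpha$ is not pure. Fix one, put $j=|v|$, and let
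$$f_s(w)=j\,\mathbf 1\{w=v\}\,p_s^\alpha,\qquad f^*(w)=\frac j{v!}\,g_j(|w|)\,U_\gamma(w).$$
The target is $n^{-1}\sum_sf_s(N(s))$ and the estimate is $n^{-1}\sum_sf^*(N(s))$. Implied constants below depend only on $q,h,k,J$.

**Step 2: size and bias.** On the circle $|z|=y$ we have $|\chi(z)|\le e^{2\sqrt{Ty}}$. Since $2k\sqrt{Ty}\le y/4+4k^2T$, the right side of (3) is $O(e^{4k^2T+y/2})$ there. Cauchy's estimate with $y=2i$ gives, uniformly in $i\ge1$,
$$|g_j(i)|=O\big(e^{4k^2T}\,i!\,(e/2i)^i\big)=O(\rho^{-1/2}).$$
Thus $\|f^*\|_\infty=O(\rho^{-1/2})$.

Since $\chi(0)=1$, we have $g_j(i)=0$ for $i<j+k=|\gamma|$. By (2) and (3),
$$\bar f_s(\lambda)=\frac j{v!}\,p_s^\gamma e^{-\lambda}\lambda^j,\qquad\mathbb Ef^*(Z_{s,\lambda})=\bar f_s(\lambda)\big(1-\chi(\lambda)\big)^k.$$
For $\lambda>0$ we have $0\le\chi(\lambda)\le\min\{1,1/(T\lambda)\}$. So the two means differ by $O(1/T)$, uniformly in $s$ and $\lambda$.

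Take $\beta=M^{-8}$ in case (i) and $\beta=S^{-h}$ in case (ii). The bracket in Theorem 2.1 is then $O(\rho)$. Applying that theorem to $f_s$ and to $f^*$, after scaling, yields
$$\frac1n\,\mathbb E\Big|\sum_s(f^*-f_s)\big(N^\beta(s)\big)\Big|=O\Big(\frac S{nT}+\rho^{1/2}\Big).\tag{9}$$

**Step 3: the visits that are not diffuse.** We show that (9) also holds with $N$ in place of $N^\beta$. In case (ii) the two differ only through the first $M$ times, which costs $O(M\rho^{-1/2}/n)=O(\rho^{1/2})$.

In case (i), put $\delta=M^{-1/2}$. Call $s$ *rigid* if some letter $a_s$ has $p_s(a_s)>1-\delta$. We consider three kinds of states.

*States that are not rigid.* Cut $\{1,\dots,n\}$ into $\lceil n/M\rceil$ intervals of length at most $M$, and let $k_0=\lceil\ln(1/\beta)/\delta\rceil$. By (1), a time $t>M$ is diffuse if it is preceded in its interval by $k_0$ visits to states that are not rigid. So the number of such states with $N(s)\ne N^\beta(s)$ is at most
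$$M+\lceil n/M\rceil k_0=O(nM^{-1/2}\ln M)=O(n\rho).$$
Each contributes $O(\rho^{-1/2})$ to the difference.

*Rigid states that emit a letter other than $a_s$ at some time.* Their expected number is at most $\delta n\le\rho n$. Each contributes $O(\rho^{-1/2})$.

*The other visited rigid states.* Here $N(s)$ and $N^\beta(s)$ are multiples of $e_{a_s}$. Since $\gamma$ is not pure, $f^*$ vanishes at both. If $f_s$ is nonzero at one of them, then $v$ is a multiple of $e_{a_s}$, so $\alpha$ involves another letter and $p_s^\alpha\le\delta$. These states contribute $O(\delta n)$ in total.

The change in (9) is thus $O(\rho^{1/2})$. Finally, $\rho\to0$, and the hypothesis on $n$ gives $S/(nT)=O(1/C)$ in both cases. A large $C$ makes the total error over $|v|\le J$ at most $\varepsilon/2$. ∎

### 5.3. Proof of Theorem 2.3

Each part applies Theorem 2.2 to finitely many functions, with an error as small as we wish.

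(a) The distance $d_W(\mu,\mu')$ is the supremum of $\int\phi\,d(\mu-\mu')$ over $1$-Lipschitz functions $\phi$ vanishing at a fixed point. Take a finite $\varepsilon/4$-net of this compact family. Estimate each $\int\phi\,d\mu_n$ by $\sum_v\widehat W_\phi(v)$, and let $\hat\mu_n$ be a probability measure minimizing the largest discrepancy from these estimates. Then $d_W(\hat\mu_n,\mu_n)$ is at most $\varepsilon/2$ plus twice the largest estimation error.

(b) If $\theta\le e^{\varepsilon/2}\theta'$, then $D(p\|\theta')\le D(p\|\theta)+\varepsilon/2$ for all $p$. So restricting models to values in $\Theta_0$ raises $\mathcal E_K$ and $\mathcal E_K^c$ by at most $\varepsilon/2$. The restricted value of $\mathcal E_K$ is
$$\min_{\Theta\subset\Theta_0,\ 1\le|\Theta|\le K}\ \int\min_{\theta\in\Theta}D(p\|\theta)\,d\mu_n(p).$$
Only finitely many continuous integrands occur, for all $K$ together. Replace their integrals by their estimates to obtain $\widehat{\mathcal E}_K$.

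(c) A count-based model with values in $\Theta_0$ is given by a map $v\mapsto\theta_v$, and its loss is $\sum_vW_{D(\cdot\|\theta_v)}(v)$. For all such maps at once, this differs from $\sum_vc(v,\theta_v)$ by at most
$$\zeta=\sum_{\theta\in\Theta_0}\sum_v\big|c(v,\theta)-W_{D(\cdot\|\theta)}(v)\big|.$$
Algorithm 3.2 minimizes the estimated loss, so $\ell(\hat\vartheta_K)\le\mathcal E_K^c+\varepsilon/2+2\zeta$ for all $K$. It remains to make $\mathbb E\zeta\le\varepsilon/4$. ∎

### 5.4. Proof of Theorem 2.4

Partition $\Delta$ into a fixed number $J$ of cells of diameter at most $\varepsilon/2$. For a cell $E$, let $\mathcal S_E=\{s:p_s\in E\}$. Put
$$\psi(\lambda)=\mathbb P(\mathrm{Poisson}(\lambda)\ge r)\ge\frac{\min(\lambda,1)^r}{e\,r!}.$$

Take $\beta=S^{-h}$. The bound in Theorem 2.1 is $o(nS^{-b})$, and so is the effect of the first $M$ times. Apply the theorem to the functions $U_\gamma$ with $|\gamma|=r$, and to $f_s(v)=\min(|v|,M^2)\mathbf 1\{s\in\mathcal S_E\}$. The coefficients $c_\gamma(\Theta)$ are uniformly bounded. By (2) and Markov's inequality, with probability tending to one,
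$$\Big|V_\Theta-\sum_s\psi(\Lambda(s))\,G_\Theta(p_s)\Big|\le nS^{-b}\quad\text{for all }\Theta,\tag{10}$$
$$\sum_{s\in\mathcal S_E}\min(|N(s)|,M^2)\le\sum_{s\in\mathcal S_E}\min(\Lambda(s),M^2)+nS^{-b}\quad\text{for all }E.\tag{11}$$

The successive letters emitted at $s$ can be read from an independent sequence with law $p_s$. Hoeffding's inequality, with a union bound over states, letters and lengths up to $n$, gives
$$\big\|N(s)/|N(s)|-p_s\big\|\le\sqrt{2qL/|N(s)|}\quad\text{for all visited }s,\tag{12}$$
except with probability at most $2qnSe^{-4L}\to0$. Assume (10)–(12).

If $\Theta$ includes every $p_s$, then $G_\Theta(p_s)=0$ for all $s$, and both tests are passed. This proves (a).

Suppose that $\Theta\in\mathcal C_n$ violates (b). Then some cell $E$ has $\mu_n(E)\ge\varepsilon/J$ and lies at distance at least $\varepsilon/2$ from $\Theta$. By (12) and the first test, $|N(s)|\le32qL/\varepsilon^2$ on $\mathcal S_E$. Hence $n=O(S\ln(nS))$, so $L=O(M)$, and $|N(s)|\le M^2$ on $\mathcal S_E$ for large $M$. Now (11) gives
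$$\sum_{s\in\mathcal S_E}\min(\Lambda(s),1)\ge\frac{\varepsilon n}{2JM^2}.$$
We have $G_\Theta\ge0$ everywhere and $G_\Theta\ge(\varepsilon/2)^r$ on $E$. By Hölder's inequality, for a constant $c>0$ and large $M$,
$$\sum_s\psi(\Lambda(s))\,G_\Theta(p_s)\ge c\,\frac{(n/M^2)^r}{S^{r-1}}\ge c\,nM^{-2r}S^{-\eta(r-1)}>2nS^{-b}.$$
By (10), $\Theta$ fails the second test, a contradiction. ∎

### 5.5. Proof of Theorem 2.5

We embed two priors with matching moments in a source of order $M$. Moment matching is used as in Raskhodnikova et al. (2009) and Wu and Yang (2016). Step 1 follows the polynomial method used for the collision problem (Aaronson and Shi, 2004).

Fix $\sigma$ with $\max(h,1/2)<\sigma<1$, and put
$$\delta=\frac{1-\sigma}5,\qquad j=\Big\lceil\frac{7\log_qM}{1-\sigma}\Big\rceil,\qquad Q=q^j-1,\qquad z_0=\lceil Q^\sigma\rceil,\qquad z_1=\lceil Q^{(1+\sigma)/2}\rceil .$$
Then $M^2z_0/z_1\to0$.

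**Step 1: two priors on the integers $z\in[z_0,Q]$.** Suppose that a polynomial $P$ of degree at most $M$ satisfies $|P(1/z)-\ln z|\le\delta\ln Q$ for all these $z$. Let $B$ be the maximum of $|P|$ on $[0,1/z_0]$. A. Markov's inequality for polynomials gives $|P'|\le2M^2z_0B$ on this interval.

Since $z_0^2\ge Q$, every point of the interval is within $1/Q$ of some $1/z$. Hence $B\le2\ln Q+2M^2z_0B/Q$, and so $B\le4\ln Q$ for large $M$. It follows that
$$|P(1/z_1)-P(1/Q)|\le8M^2(z_0/z_1)\ln Q=o(\ln Q).$$
But the approximation makes this difference at least $\ln(Q/z_1)-2\delta\ln Q=(\delta/2-o(1))\ln Q$. So no such $P$ exists for large $M$.

By finite-dimensional duality, there is a signed measure of total variation one that annihilates $1,z^{-1},\dots,z^{-M}$ and gives $\ln z$ an integral larger than $\delta\ln Q$. Twice its positive and negative parts are probability measures $\omega_+,\omega_-$ with
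$$\int z^{-i}d\omega_+=\int z^{-i}d\omega_-\quad(0\le i\le M),\qquad\int\ln z\,d(\omega_+-\omega_-)\ge2\delta\ln Q.\tag{13}$$

Draw $z$ from $\omega_\pm$, then a uniform subset of $\mathbb Z_Q$ of size $z$, then $M$ independent uniform elements of that subset. Given $z$, a sequence with $i$ distinct values has probability $(z)_i\,z^{-M}/(Q)_i$. This is a polynomial in $1/z$ of degree at most $M$. By (13), the $M$ elements have the same law under both priors.

**Step 2: the source.** Let $0,1$ be two letters of $A$. Identify $\mathbb Z_Q$ with the words of length $j$ other than $0^j$, and call these words registers. A frame consists of a header $1\,0^{2j}\,1\,c$, where $c\in\{0,1\}$ is its type, followed by $m$ registers. Its length is $F=mj+2j+3$. Take the largest $m$ with $F+2j+3\le M$. Then $mj=M-O(j)$, and for a constant $C$,
$$Q^{m-1}\ge S/M^C,\qquad\frac{m\ln Q}F\to\ln q.\tag{14}$$

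A *key* is a pair $u\in\{1,\dots,m\}\times\mathbb Z_Q^{m-1}$. Give each key a set $\mathcal B_u\subset\mathbb Z_Q$ of size at least $z_0$. The source alternates between the two types of frame.

- A frame of type $0$ has independent uniform registers $w_1,\dots,w_m$.
- In the following frame, of type $1$, register $i$ is $w'_i=w_i+Y$. The increment $Y$ is a fresh uniform element of $\mathcal B_u$, for the key $u=(i;\,w'_1,\dots,w'_{i-1},w_{i+1},\dots,w_m)$.

The source starts with a frame of type $0$, from a fixed initial state of the right format.

Runs of $2j$ zeros occur only in headers, and any $M$ consecutive letters contain a whole header. So the state determines the position in the frame and its type. While $w'_i$ is being written, the state also contains $w_i$ and the key. The process is therefore a source of order $M$, with arbitrary laws at unreachable states.

Any $M$ consecutive letters contain at least $m-1$ whole registers, each of conditional probability at most $Q^{-\sigma}$. By (14), the source belongs to $\mathcal M_h$ for large $M$.

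**Step 3: the two priors cannot be distinguished.** For fixed sets $\mathcal B_u$, the pairs of frames are independent. Each replacement of $w_i$ by $w'_i$ preserves the uniform law on $\mathbb Z_Q^m$, because the key does not involve $w_i$. So a given key is used in a given pair with probability $Q^{1-m}$.

If $n\le S/M^C$, a given key is therefore used more than $M$ times with probability at most $1/M!$. There are at most $MS$ keys, so with probability tending to one no key is used that often.

Now draw the sets $\mathcal B_u$ independently as in Step 1, all with $\omega_+$ or all with $\omega_-$. The first $M$ increments attached to all the keys have the same joint law in the two cases. Unless some key is used more than $M$ times, the sample is determined by these increments and by the frames of type $0$. Hence the total variation distance between the two laws of the sample tends to zero.

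**Step 4: the entropies differ.** For fixed sets, $n\,\mathbb EH_n$ is the entropy of $X_1^n$, by the chain rule. The key at each position is uniform, so averaging over the sets gives
$$n\,\mathbb E_\pm H_n=\Big\lfloor\frac n{2F}\Big\rfloor\,m\Big(\ln Q+\int\ln z\,d\omega_\pm\Big)+O(F).$$
By (13), (14) and $n\ge M^2$, we obtain $\mathbb E_+H_n-\mathbb E_-H_n\ge\delta\ln q-o(1)$.

We may assume $0\le\widehat H\le\ln q$. Step 3 then gives $\mathbb E_+\widehat H-\mathbb E_-\widehat H=o(1)$. Under one of the two priors, and hence for some source in $\mathcal M_h$,
$$\mathbb E|\widehat H-H_n|\ge\tfrac12\delta\ln q-o(1).\qquad∎$$
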